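# Functional Additive Models Without Backfitting: Markov and Diffusion Predictors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The functional additive model is fitted by smoothing the response against each functional principal component score separately. This shortcut is justified by assuming that the scores are independent. We ask which dynamically generated predictors permit the shortcut, and what it produces for the others. A mean square continuous Markov process with independent scores is shown to be Gaussian, apart from explicit rank-one exceptions. The shortcut requires only pairwise independence, but for scalar diffusions with smooth coefficients and a fixed starting value even this forces constant volatility and affine drift. Under constant volatility and nonlinear drift, the sum of the marginal fits converges, and it is biased already for linear models. Under state-dependent volatility, the average of the first $K$ marginal fits converges to an explicit function of a weighted quadratic variation of the predictor. The mean squared prediction error is then asymptotic to $cK^2$, with $c>0$ outside a proper subspace of regression functions. Reweighting the subjects can restore exactness if and only if the volatility is constant. Divergence also occurs for trajectories with any prescribed finite number of derivatives.

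KEY WORDS: Additive Model, Backfitting, Diffusion, Functional Data Analysis, Karhunen–Loève Expansion, Markov Process, Principal Components, Stable Convergence.

## 1. INTRODUCTION

The Functional Additive Model (FAM) of Müller and Yao (2008) represents a regression on a random curve as a sum of smooth functions of its functional principal component (FPC) scores. Additive models usually have to be fitted jointly, for instance by backfitting (Buja et al., 1989). A main attraction of FAM is that each component is obtained from a single scatterplot smoother. The scores are always uncorrelated, and to justify this procedure Müller and Yao assume that they are independent, citing Gaussian processes as an example. The same assumption underlies density surrogates and Bayes classifiers for functional data (Delaigle and Hall, 2010; Dai et al., 2017).

Non-Gaussian processes with independent scores are easily written down as series. Observed curves, however, typically arise from a mechanism that evolves in time, and their scores are whatever this mechanism makes them. The simplest such mechanisms are Markovian; see Naepels and Panaretos (2026) for Markov constraints in functional data analysis. This raises two questions. Can a non-Gaussian mechanism of this kind produce scores for which separate smoothing is correct? If it cannot, how large is the error?

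Several results restrict the independence of expansion coefficients. Pierre (1969) gave conditions for independence of linear functionals of random pulse processes. Hackmann (2018) showed that the Karhunen–Loève coefficients of a square integrable Lévy process are dependent unless the process has no jumps. Baldi and Marinucci (2007) used the Darmois–Skitovich theorem to show that an isotropic field on the sphere with independent harmonic coefficients is Gaussian; see Baldi et al. (2007) for compact groups. These results rely on an explicit characteristic functional or on a symmetry group, and a general Markov process has neither. In regression, Zhu et al. (2014) and Han et al. (2018) fit the additive components jointly. Guo and Zhang (2022) bounded the nonlinear correlations among arbitrarily many predictors by linear ones, for pairwise Gaussian and some related designs. To our knowledge, neither question has been answered for nonlinear diffusions.

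We first extend the Gaussian characterization from Lévy processes to all mean square continuous Markov processes, with no assumptions on paths, transition densities or time homogeneity. We then consider the weaker property of pairwise independence, which is exactly what separate smoothing needs. For diffusions we obtain a complete classification. The procedure is exact for Gaussian diffusions, has a bounded but nonvanishing error under nonlinear drift, and diverges under state-dependent volatility. In the last case we find both the rate and the constant. For geometric Brownian motion, divergence occurs even if the response equals the first score.

Section 2 defines the error of separate smoothing, and Section 3 describes the predictor processes. The main results are in Section 4, followed by examples in Section 5 and concluding remarks in Section 6. Assumptions and quoted results are listed in the Appendix. The Supplement contains auxiliary results and all proofs.

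## 2. FUNCTIONAL ADDITIVE MODELS AND MARGINAL SMOOTHING

Let $X$ be a mean square continuous process on $[0,1]$. A superscript $c$ denotes centering at the mean, and $\|U\|_p=(E|U|^p)^{1/p}$ for random variables $U$. The covariance operator has positive eigenvalues $\lambda_1\ge\lambda_2\ge\ldots$ with continuous orthonormal eigenfunctions $\phi_k$; in case of ties any choice is allowed. The scores are $\xi_k=\int X^c\phi_k\,dt$, and $X^c(t)=\sum_k\xi_k\phi_k(t)$ in mean square for every $t$. For a scalar response $Y$, FAM is

$$E(Y|X)=\mu_Y+m,\qquad m=\sum_k f_k(\xi_k),\qquad Ef_k(\xi_k)=0. \tag{1}$$

A functional response is fitted through its own FPC scores, each of which is a scalar response, so it suffices to study (1). We denote by $\mathcal A$ the space of those $m$ in (1) that have finitely many nonzero terms, where each $f_k$ is continuous with at most polynomial growth and $\|f_k(\xi_k)\|_2<\infty$.

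A smoother applied to the scatterplot of $Y-\mu_Y$ against $\xi_k$ targets $E(m|\xi_k)$, whether or not the scores are independent. The population version of the fit with $K$ components, and its excess prediction error, are therefore

$$S_K(m)=\sum_{k=1}^K E(m|\xi_k),\qquad \Delta_K(m)=\|S_K(m)-m\|_2^2. \tag{2}$$

This error remains when sample size and sampling density are unlimited. We call marginal smoothing *exact* if $E(m|\xi_k)=f_k(\xi_k)$ for all $k$ and all $m\in\mathcal A$.

Since conditional expectations are orthogonal projections,

$$E\{m\,S_K(m)\}=\sum_{k=1}^K\|E(m|\xi_k)\|_2^2 . \tag{3}$$

For a model with one component, $m=f_l(\xi_l)$, and $K\ge l$, the Cauchy–Schwarz inequality then gives

$$\|m\|_2\,\Delta_K(m)^{1/2}\ \ge\sum_{k\le K,\ k\ne l}\|E(m|\xi_k)\|_2^2 . \tag{4}$$

Thus errors in different components cannot cancel. Taking centered sines and cosines for $f_l$ shows that the following are equivalent: marginal smoothing is exact; $\Delta_K(m)\to0$ for all $m\in\mathcal A$; the scores are pairwise independent.

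## 3. MARKOV AND DIFFUSION PREDICTORS

We call $X$ a Markov process if, for every $t$, its past and its future are conditionally independent given $X(t)$. This class includes jump processes, finite state processes and time-inhomogeneous processes. Our finer results concern diffusions

$$dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t),\qquad X(0)=x_0, \tag{5}$$

where $W$ is a standard Brownian motion, $b$ is the drift and $\sigma$ is the volatility. If $\sigma$ is constant and $b$ is affine, then $X$ is Gaussian. In general, neither the eigenfunctions nor the distributions of the scores are available in closed form.

Let $N$ be a standard normal variable independent of $W$, and define

$$a(t)=E\sigma^2(X(t)),\quad \tau(t)=\int_0^t a^{1/2}(s)\,ds,\quad Q=\frac1{\tau(1)}\int_0^1\frac{\sigma^2(X(t))}{a^{1/2}(t)}\,dt,\quad Z=Q^{1/2}N. \tag{6}$$

The variable $Q$ is a weighted quadratic variation of the trajectory, with $EQ=1$. We will show that all standardized scores of high order behave like $Z$, with different normal factors but the same $Q$. Each of them therefore carries the same information about the response, and marginal smoothing counts this information once for every included score.

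## 4. THEORETICAL RESULTS

The first result concerns the assumption made by Müller and Yao (2008).

**Theorem 1** *Assume (M) (see Appendix) and that the scores are mutually independent. If $\xi_k$ is not normal, then $I_k=\{t\in(0,1):\phi_k(t)\ne0\}$ is an interval, and $X^c(t)=\xi_k\phi_k(t)$ almost surely for every $t\in I_k$. In particular, if there are at least two scores and $\mathrm{var}\,X(t)>0$ for $0<t<1$, then $X$ is Gaussian.*

The exceptional case does occur: $\xi\phi(t)$ is a Markov process for any $\xi$ if $\phi$ has no zeros. Moreover, mutual independence cannot be replaced by pairwise independence (Section 5). For diffusions it can, as the next two theorems show.

**Theorem 2** *Assume (D1) and (D2), and let $\sigma$ be constant.*

*(a) For every $m\in\mathcal A$, $S_K(m)$ converges in mean square, so that $\Delta_K(m)$ has a finite limit.*

*(b) If $b$ is not affine, then for all but finitely many $k$ there is an $l\ne k$ with $\|E(\xi_l|\xi_k)\|_2>0$. For the linear model $m=\xi_l$, one then has $\lim_K\Delta_K(m)>0$.*

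In the terminology of Tarpey (1999), part (b) says that only finitely many principal axes of such a diffusion are self-consistent.

**Theorem 3** *Under (D1) and (D2), for every centered square integrable function $m$ of $X$,*

$$\frac1K S_K(m)\longrightarrow T(m)=E\{E(m|Z)\,|\,Q\}\ \text{ in mean square},\qquad \frac{\Delta_K(m)}{K^2}\longrightarrow\|T(m)\|_2^2 . \tag{7}$$

*One has $T(m)=0$ if and only if $E(m|Q)=0$, and*

$$\|m\|_2\,\|T(m)\|_2\ \ge\ \frac{\mathrm{cov}(m,Q)^2}{2+3\,\mathrm{var}(Q)} . \tag{8}$$

*If $\sigma$ is not constant, then $T(m)\neq0$ for $m=\{\cos(\lambda_l^{-1/2}\xi_l)\}^c$ and all sufficiently large $l$. Hence $\Delta_K(m)$ is of exact order $K^2$ for all $m$ outside a proper linear subspace of $\mathcal A$.*

By the triangle inequality, (7) carries over to any fitted components whose root mean squared distances from their targets $E(m|\xi_k)$ tend to zero on average over $k\le K$. Accurate smoothing therefore reproduces the divergence.

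One might try to keep the one-dimensional smoothers and correct them by weighting the subjects. A positive function $\rho$ of $X$ with $E\rho=1$ is called a *correcting weight* if, for all $m\in\mathcal A$ and all $k$, $\rho m$ is integrable and $E(\rho m|\xi_k)/E(\rho|\xi_k)-f_k(\xi_k)$ is constant.

**Theorem 4** *Under (D1) and (D2), marginal smoothing is exact if and only if $\sigma$ is constant and $b$ is affine. A correcting weight exists if and only if $\sigma$ is constant.*

Diffusion paths are not differentiable, while functional predictors are often assumed to be smooth. The last result shows that smoothness does not prevent divergence. It covers, for example, growth curves whose velocity is a diffusion.

**Theorem 5** *Let $X$ satisfy (D1) and (D2), and let the predictor in (2) be the $d$-fold indefinite integral of $X$, $d\ge1$. If $m$ is a centered square integrable function of $X$ with $\mathrm{cov}\{m,\sigma^2(X(t))\}>0$ for almost all $t$, then*

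$$0<\liminf_{K\to\infty}K^{-2}\Delta_K(m)\le\limsup_{K\to\infty}K^{-2}\Delta_K(m)\le\|m\|_2^2 .$$

## 5. EXAMPLES

*Geometric Brownian motion.* Let $b(x)=\theta x$, $\sigma(x)=\nu x$ with $\nu>0$, and $x_0=1$. For $s,t>0$ and $j=1,2$,

$$\mathrm{cov}\{X(s),X^j(t)\}=EX(s)\,EX^j(t)\,\{e^{j\nu^2\min(s,t)}-1\}>0 .$$

The case $j=1$ shows that the covariance kernel is positive, so that we may take $\phi_1\ge0$. The case $j=2$ then gives $\mathrm{cov}\{\xi_1,\sigma^2(X(t))\}>0$ for $t>0$, and hence $\mathrm{cov}(\xi_1,Q)>0$.

Consider the model $E(Y|X)=\xi_1$. At the population level, functional linear regression is exact for every $K$, and marginal smoothing is exact for $K=1$. By (7) and (8), however, $\Delta_K(\xi_1)\sim cK^2$ with $c>0$. The same positivity argument applies to the $d$-fold integral of $X$ and its first score, so that Theorem 5 gives an error of order $K^2$ there too.

*A mixture of two trends.* For $b(x)=\tanh x$, $\sigma=1$ and $x_0=0$, the process has the law of $W(t)\pm t$, with an independent random sign. By Theorems 2 and 4, marginal smoothing converges, is biased for some linear models, and can be corrected by a weight.

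*A Markov process with pairwise independent scores.* Let $\zeta_1,\zeta_2$ be independent and uniform on the group $\{0,1\}^{\mathbb N}$, and let $\zeta_3=\zeta_1+\zeta_2$. There is a Cantor set of algebraically independent real numbers (Mycielski, 1964). Let $h_1,h_2,h_3$ be continuous injections of the group into this set, with disjoint ranges, and put

$$X(t)=h_1(\zeta_1)+h_2(\zeta_2)\sqrt2\cos 2\pi t+h_3(\zeta_3)\sqrt2\sin2\pi t .$$

The scores are bounded and pairwise independent. Fix $t$. After removing finitely many points, the Cantor set is algebraically independent over the field generated by the three eigenfunction values at $t$. At least two of these values are nonzero. Hence $X(t)$ almost surely determines two of the $\zeta_k$, and with them the whole path. The process is therefore Markov but not Gaussian, and some regularity is indispensable in Theorem 4.

## 6. CONCLUDING REMARKS

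For Markov predictors, assuming independent scores amounts to assuming Gaussianity, up to rank-one exceptions. The consistency theorems of Müller and Yao (2008) presuppose independence and are not contradicted. Our results show that uncorrelatedness cannot take its place, and that the resulting error need not be small. For predictors whose volatility depends on their level, the components should be fitted jointly, or $K$ should be chosen by prediction error rather than by how well the predictor curves are represented.

The results concern population fits, and the correcting weight in Theorem 4 depends on the law of $X$. We have not studied its estimation. Theorems 2–5 are proved for scalar, time-homogeneous diffusions with a fixed starting value. Whether pairwise independence forces Gaussianity for stationary diffusions remains open.

## APPENDIX

### A.1 Results Quoted From the Literature

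Besides the Girsanov and Cameron–Martin theorems and the Gaussian Poincaré inequality, we use the following.

(F1) If two linear forms in finitely many independent random variables are independent, then every variable with nonzero coefficients in both forms is normal or constant (Darmois–Skitovich theorem; Kagan et al., 1973, Chapter 3).

(F2) Under (D1), $\sup_t|X(t)|$ has moments of all orders. If $f$ is smooth with polynomially bounded derivatives, then $\mathcal P_rf(x)=E\{f(X(r))|X(0)=x\}$ is smooth in $(r,x)\in[0,1]\times\mathbb R$, has polynomially bounded derivatives, and solves the backward equation (Kloeden and Platen, 1992, Section 4.8). Also, $X(t)$ is infinitely Malliavin differentiable, and its derivatives solve the formally differentiated equation (5) (Nualart, 2006, Section 2.2).

(F3) Under (D1) and (D2), let $I$ be the connected component of $\{\sigma\ne0\}$ that contains $x_0$. Every continuous path in $I$ starting at $x_0$ belongs to the support of the law of $X$ in $C[0,1]$ (Stroock and Varadhan, 1972, after localization).

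(F4) Let $\eta_k$ be square integrable adapted processes and $\eta$ a continuous adapted process. Suppose that $\int_0^t\eta_k\,ds\to0$ and $\int_0^t\eta_k^2\,ds\to\int_0^t\eta^2\,ds$ in probability, uniformly in $t$. Then

$$E\Big\{U h\Big(\int_0^1\eta_k\,dW\Big)\Big\}\to E\Big\{U h\Big(\big(\textstyle\int_0^1\eta^2ds\big)^{1/2}N\Big)\Big\}$$

for every integrable function $U$ of $W$ and every bounded continuous $h$ (Rootzén, 1980; Jacod and Shiryaev, 2003, Section IX.7).

(F5) A Gaussian law with mean $\int_0^t g$ and covariance $\min(s,t)+\int_0^s\!\int_0^tH$ is equivalent to Wiener measure if $g$ and $H$ are square integrable and $-1$ is not an eigenvalue of $H$ (Shepp, 1966).

### A.2 Assumptions

For Theorem 1 we require

(M) $X$ is a real-valued, mean square continuous Markov process on $[0,1]$.

For Theorems 2–5, $X$ solves (5), where

(D1) $b$ and $\sigma$ are infinitely differentiable on $\mathbb R$, and each of their derivatives of order at least one is bounded.

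(D2) $x_0$ is nonrandom and $\sigma(x_0)\ne0$.

# Supplement

## 1. NOTATIONS AND AUXILIARY RESULTS

Throughout this section (D1) and (D2) hold. For functions on $[0,1]$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,1]$, and $\|\cdot\|_\infty$ is the supremum norm. Positive constants $c,C$ do not depend on $k$ or $K$. Let $Jv(t)=\int_0^tv$, with adjoint $J^*v(t)=\int_t^1v$, and put

$$\omega_k=\lambda_k^{-1/2},\qquad z_k=\omega_k\xi_k,\qquad e_k=\omega_kJ^*\phi_k,\qquad\beta(t)=b(X(t))^c .$$

Integration by parts gives

$$z_k=\int_0^1e_k\,dX^c=\int_0^1e_k\,\sigma(X)\,dW+\int_0^1e_k\beta\,dt . \tag{9}$$

**Lemma 1** *The function $a$ is smooth and positive. The covariance operator of $X$ is $J\Gamma J^*$, where $\Gamma v=av+Hv$ and $H$ is an integral operator with a symmetric Lipschitz kernel. Moreover, $\langle\Gamma v,v\rangle=\mathrm{var}(\int v\,dX)\ge c\|v\|^2$.*

It follows that there are infinitely many scores, and $\omega_k\to\infty$. The $e_k$ are orthonormal for the inner product $\langle\Gamma\cdot,\cdot\rangle$. Hence $c\le\|e_k\|\le C$, and $e_k\to0$ weakly. The next lemma is a Liouville–Green approximation.

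**Lemma 2** *With suitable signs of the $\phi_k$, uniformly on $[0,1]$ as $k\to\infty$,*

$$\phi_k=\{2/\tau(1)\}^{1/2}a^{1/4}\sin(\omega_k\tau)+o(1),\qquad e_k=\{2/\tau(1)\}^{1/2}a^{-1/4}\cos(\omega_k\tau)+o(1). \tag{10}$$

That high-frequency coefficients reflect volatility is familiar from Malliavin and Mancino (2002). We need the following version for FPC scores, which extends to conditional expectations.

**Lemma 3** *Let $U$ be an integrable function of $W$, let $h$ be bounded and continuous, and write $\bar h=E\{h(Z)|Q\}$.*

*(a) $E\{Uh(z_k)\}\to E\{Uh(Z)\}=E(U\bar h)$. Also, $E\{h(z_k)h(z_l)\}\to E\bar h^2$ as $\min(k,l,|k-l|)\to\infty$.*

*(b) If $\|U\|_2<\infty$, then $\|E(U|z_k)\|_2\to\|E(U|Z)\|_2$.*

When $\sigma$ is constant, we replace $X$ by $(X-x_0)/\sigma$ and assume $\sigma=1$, $x_0=0$. Let $B(x)=\int_0^xb$ and $V=(b^2+b')/2$. By Girsanov's theorem and Itô's formula, the law of $X$ has the density

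$$p(x)=\exp\Big\{B(x(1))-\int_0^1V(x(t))\,dt\Big\}$$

with respect to Wiener measure. All derivatives of $B$ and $V$ grow at most linearly. Since $\|X\|_\infty\le C(1+\|W\|_\infty)$, all exponential moments of $\|X\|_\infty$ are finite.

Let $u(0)=0$ and let $u'$ be Lipschitz. The Cameron–Martin theorem gives, for integrable $F$,

$$EF(X)=E\Big[F(X+u)\,\frac{p(X+u)}{p(X)}\exp\Big\{-\int u'\,dX-\tfrac12\|u'\|^2\Big\}\Big]. \tag{11}$$

Write $\partial_u$ for the derivative in direction $u$. Suppose that $F$ is continuously differentiable along $u$, and that $F$ and $\partial_uF$ grow at most exponentially in $\|x\|_\infty$. Replacing $u$ by $\theta u$ in (11) and differentiating at $\theta=0$ yields

$$E\,\partial_uF(X)=E\{F(X)\delta(u)\},\qquad\delta(u)=\int u'\,dX^c+\Psi(u), \tag{12}$$

where $\Psi(u)=\int u(t)V'(X(t))^c\,dt-u(1)\,b(X(1))^c$. All terms may be centered because the choice $F=1$ shows that their sum has mean zero.

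**Lemma 4** *Let $\sigma=1$, $x_0=0$ and $R_k=\delta(\phi_k)-\omega_k^2\xi_k$. Then $ER_k=0$, $\|R_k\|_2\le C$, and*

$$\phi_k''+\omega_k^2\phi_k=r_k,\qquad r_k(t)=\phi_k(t)\,EV''(X(t))-E\{R_kV'(X(t))\}, \tag{13}$$

$$\int\phi_k'\,dX^c-\omega_k^2\xi_k=\phi_k'(1)X^c(1)-\langle r_k,X^c\rangle,\qquad|\phi_k'(1)|+\|r_k\|_\infty\le C . \tag{14}$$

*In particular, $|R_k|+|\partial_{\phi_k}R_k|\le C(1+\|X\|_\infty)$.*

## 2. PROOFS

*Proof of Lemma 1.* Smoothness of $a$ follows from (F2). Positivity follows from (F3), applied to the constant path. By (F2) and Itô's formula,

$$\beta(t)=\int_0^t\kappa(s,t)\,\sigma(X(s))\,dW(s),\qquad\kappa(s,t)=(\mathcal P_{t-s}b)'(X(s)).$$

Expanding the variance of $\int v\,dX^c=\int v\sigma(X)\,dW+\int v\beta\,dt$ gives $\langle\Gamma v,v\rangle$, where for $s\le t$

$$H(s,t)=H(t,s)=\mathrm{cov}\{b(X(s)),\mathcal P_{t-s}b(X(s))\}+E\{\sigma^2(X(s))\kappa(s,t)\}.$$

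By (F2), this kernel is smooth on the closed triangle $s\le t$. Being symmetric, it is Lipschitz on the square. The form of the covariance operator follows from $\langle X^c,\phi\rangle=\int J^*\phi\,dX^c$.

Suppose that $\langle\Gamma v,v\rangle=0$. By the stochastic Fubini theorem,

$$0=\int v\,dX^c=\int_0^1\sigma(X(s))\Big\{v(s)+\int_s^1\kappa(s,t)v(t)\,dt\Big\}dW(s),$$

so the integrand vanishes. Multiplying it by $\sigma(X(s))$ and taking expectations gives $|v(s)|\le C\int_s^1|v|$ almost everywhere, whence $v=0$. Thus $\Gamma$ is nonnegative and injective. As a compact perturbation of an invertible operator, it is invertible, which gives the lower bound. □

*Proof of Lemma 2.* We omit the index $k$. The eigenequation is equivalent to

$$\phi'=\omega\Gamma e,\qquad e'=-\omega\phi,\qquad\phi(0)=e(1)=0 .$$

Let $\epsilon=He/a$. Both $H$ and its first partial derivative are bounded kernels and so define compact operators. Since $e\to0$ weakly, $\|\epsilon\|+\|\epsilon'\|\to0$, and therefore $\|\epsilon\|_\infty\to0$. Put

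$$y=\exp(-i\omega\tau)\{a^{1/4}(e+\epsilon)+ia^{-1/4}\phi\}.$$

Using $\phi'=\omega a(e+\epsilon)$, one finds

$$y'=\frac{a'}{4a}\exp(-2i\omega\tau)\,\bar y+a^{1/4}\exp(-i\omega\tau)\,\epsilon' ,$$

where $\bar y$ is the complex conjugate. As $\|y\|\le C$, we get $\|y'\|\le C$ and $\|y\|_\infty\le C$. An integration by parts shows that the integral of the first term over $[0,t]$ is $O(1/\omega)$, uniformly in $t$. Hence $y(t)=y(0)+o(1)$ uniformly.

The number $y(0)$ is real, and we choose the sign of $\phi$ to make it nonnegative. Finally, $\|\phi\|=1$ forces $y(0)^2\tau(1)/2\to1$. □

*Proof of Lemma 3.* (a) By (10) and the Riemann–Lebesgue lemma, almost surely and uniformly in $t$,

$$\int_0^te_k\beta\,ds\to0,\qquad\int_0^te_k\sigma(X)\,ds\to0,\qquad\int_0^te_k^2\sigma^2(X)\,ds\to\int_0^t\frac{\sigma^2(X)}{\tau(1)a^{1/2}}\,ds .$$

The first claim follows from (9) and (F4).

By (10) and the orthogonality of $\phi_k$ and $\phi_{k+1}$, we have $\liminf(\omega_{k+1}-\omega_k)>0$. Thus $|\omega_k-\omega_l|\to\infty$ as $\min(k,l,|k-l|)\to\infty$, and then $\int_0^te_ke_l\sigma^2(X)\,ds\to0$ uniformly. Applying (F4) to linear combinations shows that $(z_k,z_l)$ converges in law to $Q^{1/2}(N,N')$, with a further independent standard normal $N'$. This is the second claim.

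(b) We strengthen (a) to convergence in total variation by an integration by parts, in the spirit of Nourdin and Poly (2013). Conditional expectations are contractions, so it suffices to treat $U=f(W(t_1),\ldots,W(t_j))$, where $f$ is smooth and bounded with bounded derivatives.

For $0<\varepsilon<1$, let $u_k=e_k1_{[0,\varepsilon]}$. A dot denotes the Malliavin derivative in direction $u_k$. With $dL=b'(X)\,dt+\sigma'(X)\,dW$, (F2) gives

$$d\dot X=\dot X\,dL+u_k\sigma(X)\,dt,$$

$$d\ddot X=\ddot X\,dL+\dot X^2\{b''(X)\,dt+\sigma''(X)\,dW\}+2u_k\sigma'(X)\dot X\,dt,$$

with zero initial values. The $e_k$ are uniformly bounded, and all moments of $\sup_t|\int_0^tu_k\sigma(X)\,ds|$ tend to zero by dominated convergence. By the Burkholder–Davis–Gundy and Gronwall inequalities, the same holds for $\|\dot X\|_\infty$, and then for $\|\ddot X\|_\infty$. Consequently, in mean square,

$$\dot z_k=\int e_k\,d\dot X\to A_\varepsilon=\int_0^\varepsilon\frac{\sigma(X)}{\tau(1)a^{1/2}}\,dt,\qquad\ddot z_k=\int e_k\,d\ddot X\to0 .$$

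Since $\sigma(x_0)\ne0$, $P(A_\varepsilon=0)\to0$ as $\varepsilon\to0$. Given $\gamma>0$, we can therefore choose $\varepsilon$ and a smooth $\chi:\mathbb R\to[0,1]$, equal to $0$ near the origin and to $1$ outside a bounded interval, such that $P\{\chi(\dot z_k)\ne1\}<\gamma$ for large $k$.

Let $F_k=U\chi(\dot z_k)/\dot z_k$. For smooth compactly supported $h$, Gaussian integration by parts gives

$$|E\{U\chi(\dot z_k)h'(z_k)\}|=\Big|E\Big\{h(z_k)\Big(F_k\int u_k\,dW-\dot F_k\Big)\Big\}\Big|\le C\sup|h| .$$

Thus the signed measures $E\{U\chi(\dot z_k);z_k\in\cdot\}$ have densities of uniformly bounded variation. They are tight because $Ez_k^2=1$, so they are relatively compact in the total variation norm. For large $k$ they lie within $\gamma\sup|U|$ of $\pi_k^U=E(U;z_k\in\cdot)$.

As $\gamma$ is arbitrary, $\{\pi_k^U\}$ is relatively compact. By (a), it converges in total variation to $E(U;Z\in\cdot)$. This includes the case $U=1$. In terms of densities with respect to a common dominating measure, $\|E(U|z_k)\|_2^2=\int(\pi_k^U)^2/\pi_k^1$. The claim follows because $(x,y)\mapsto x^2/y$ is Lipschitz on the cone $|x|\le y\sup|U|$. □

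*Proof of Lemma 4.* The function $\phi_k'=\omega_k\Gamma e_k$ is Lipschitz, so (12) applies with $u=\phi_k$. It gives $E\{\xi_l\delta(\phi_k)\}=\langle\phi_l,\phi_k\rangle$. Let $\Pi$ be the orthogonal projection onto the closed linear span of the scores. Then $\Pi\delta(\phi_k)=\omega_k^2\xi_k$. The span contains $\int\phi_k'\,dX^c$, and therefore

$$R_k=\Psi(\phi_k)-\Pi\Psi(\phi_k).$$

Since $\|\phi_k\|_\infty\le C$ by (10), we obtain $\|R_k\|_2\le C$.

Next apply (12) with $F=\omega_k^2\xi_k$ and general $u$. Since $E\{\xi_kX^c(t)\}=\lambda_k\phi_k(t)$,

$$\omega_k^2\langle u,\phi_k\rangle=\langle u',\phi_k'\rangle+\int u(t)\,E\{\omega_k^2\xi_kV'(X(t))\}\,dt-u(1)\,E\{\omega_k^2\xi_kb(X(1))\}.$$

As $u$ is arbitrary,

$$\phi_k''(t)+\omega_k^2\phi_k(t)=E\{\omega_k^2\xi_kV'(X(t))\},\qquad\phi_k'(1)=E\{\omega_k^2\xi_kb(X(1))\}.$$

Substitute $\omega_k^2\xi_k=\delta(\phi_k)-R_k$ and use (12) once more. This gives (13) and

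$$\phi_k'(1)=\phi_k(1)Eb'(X(1))-E\{R_kb(X(1))\},$$

which imply the bounds in (14). The identity in (14) follows from (13) by integration by parts. The last claim holds because $R_k$ is the sum of $\Psi(\phi_k)$ and the expression in (14). □

*Proof of Theorem 1.* We may assume that $X$ is centered. Let $\xi=\xi_k$ be non-normal, write $\phi=\phi_k$, and define

$$X^\circ=X-\xi\phi,\qquad\alpha(t)=\int_0^t\phi^2\,ds,\qquad A(t)=\int_0^tX^\circ\phi\,ds .$$

The process $X^\circ$ is independent of $\xi$, and $A(0)=A(1)=0$. By the Markov property, the variables

$$\int_0^tX\phi\,ds=\alpha(t)\xi+A(t),\qquad\int_t^1X\phi\,ds=\{1-\alpha(t)\}\xi-A(t)$$

are conditionally independent given $X(t)$.

Call $t$ a *splitting time* if $0<\alpha(t)<1$ and if $\xi$ and $A(t)$ are also conditionally independent given $X(t)$. At a splitting time, (F1) shows that the conditional law of $\xi$ is almost surely normal or degenerate. Since the conditional covariance of the two forms vanishes, we also have

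$$\alpha(t)\{1-\alpha(t)\}\,\mathrm{var}\{\xi|X(t)\}=\mathrm{var}\{A(t)|X(t)\}. \tag{15}$$

Suppose that $I_k$ is not an interval. Then there is a $t$ with $\phi(t)=0$ and $0<\alpha(t)<1$. Here $X(t)=X^\circ(t)$, so $\xi$ is independent of $(A(t),X(t))$. Thus $t$ is a splitting time at which conditioning does not change the law of $\xi$. This makes $\xi$ normal, a contradiction.

Hence every eigenfunction with a non-normal score is of one sign. By orthogonality, the corresponding intervals are disjoint. On $I_k$, the expansion of $X^\circ$ therefore contains only independent normal scores, so $X^\circ$ is a Gaussian process there.

The function $EA^2(t)$ is continuously differentiable and vanishes outside $I_k$. Suppose it is not identically zero, and let $t\in I_k$ be a point where it is maximal. Its derivative $2\phi(t)E\{A(t)X^\circ(t)\}$ vanishes there. By Gaussianity, $A(t)$, $X^\circ(t)$ and $\xi$ are mutually independent, so $t$ is a splitting time.

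The right side of (15) now equals $EA^2(t)>0$. Hence the conditional law of $\xi$ is a nondegenerate normal law, and in particular $v=\mathrm{var}\,X^\circ(t)>0$. By Bayes' formula, given $X(t)=x$ this law is proportional to

$$\exp[-\{x-y\phi(t)\}^2/(2v)]\,P(\xi\in dy).$$

So $\xi$ has a density whose logarithm is a quadratic polynomial, and $\xi$ is normal. This is again a contradiction.

We conclude that $A\equiv0$, and differentiation gives $X^\circ(t)=0$ on $I_k$. If $I_k$ has an endpoint in $(0,1)$, the variance of $X$ vanishes there by continuity. If $I_k=(0,1)$, there is only one score. This proves the last assertion. □

*Proof of Theorem 2.* We take $\sigma=1$ and $x_0=0$.

(a) Let $k$ exceed all indices that occur in $m$, and write $\partial=\partial_{\phi_k}$, so that $\partial m=0$ and $\partial z_k=\omega_k$. Consider the algebra of path functionals $F$ that are smooth along $\phi_k$ and such that $F$ and all $\partial^jF$ grow at most polynomially. It contains $m$ and $R_k$.

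Let $q$ be the density of $z_k$ and $q_F(z)=E(F|z_k=z)\,q(z)$. Applying (12) to $Fh(z_k)$ for test functions $h$, with $\delta(\phi_k)=\omega_kz_k+R_k$, gives

$$q_F'=-zq_F+\omega_k^{-1}q_{\partial F-FR_k}$$

in the sense of distributions. By iteration, all $q_F$ have smooth versions.

The density $q=q_1$ is also positive. Indeed, under Wiener measure the path decomposes as $z_k\psi+x^\perp$, where $\psi$ is deterministic and $x^\perp$ is independent of the normal variable $z_k$. So for almost all $z$, $q(z)$ is a normal density times the Wiener expectation of $p(z\psi+x^\perp)$. This expectation is positive and, by Fatou's lemma, lower semicontinuous in $z$. It is therefore locally bounded away from zero.

The quotient rule now yields

$$\frac d{dz}E(F|z_k=z)=\omega_k^{-1}\{E(\partial F|z_k=z)-\mathrm{cov}(F,R_k|z_k=z)\}. \tag{16}$$

For $g(z)=E(m|z_k=z)$, this reads $g'(z)=-\omega_k^{-1}\mathrm{cov}(m,R_k|z_k=z)$. Apply (16) again to each of $mR_k$, $m$ and $R_k$. Lemma 4 and the inequalities of Hölder and Jensen give $\|g''(z_k)\|_2\le C\omega_k^{-2}=C\lambda_k$.

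If $W$ is shifted by a Cameron–Martin function $u$, Gronwall's inequality shows that $X$ changes by a function $\tilde u$ with $\|\tilde u'\|\le C\|u'\|$. By (9), $z_k$ changes by at most $C\|u'\|$. The Gaussian Poincaré inequality therefore gives $\mathrm{var}f(z_k)\le CEf'(z_k)^2$ for smooth $f$, uniformly in $k$. Applying this twice,

$$\|g(z_k)-z_kEg'(z_k)\|_2^2\le C\,\mathrm{var}\,g'(z_k)\le C\|g''(z_k)\|_2^2\le C\lambda_k^2 .$$

The best approximation of $g(z_k)$ by a multiple of $z_k$ is $E(mz_k)z_k$. Hence

$$\|E(m|\xi_k)-E(mz_k)z_k\|_2\le C\lambda_k .$$

Now $\sum\lambda_k<\infty$, and $\sum E(mz_k)z_k$ converges by Bessel's inequality. This proves (a).

(b) Suppose that for all $k$ in an infinite set $\mathcal K$ we have $E(\xi_l|\xi_k)=0$ for every $l\ne k$. Then $E\{X^c(t)|\xi_k\}=\xi_k\phi_k(t)$ for $k\in\mathcal K$. We show that $b$ is affine. The assertion about $\Delta_K$ then follows from (4).

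*Step 1: $V'$ is affine.* The idea is that a strong exponential tilt of a high-order score adds an oscillation of fixed amplitude to the path. Fix $\theta>0$ and define

$$E_kF=E\{F\exp(\theta\omega_k^2\xi_k)\}/E\exp(\theta\omega_k^2\xi_k).$$

By (11) with $u=\theta\phi_k$,

$$E_kF(X)=E\{D_kF(X+\theta\phi_k)\},\qquad D_k=\exp(L_k)/E\exp(L_k), \tag{17}$$

where

$$L_k=\theta\Big(\omega_k^2\xi_k-\int\phi_k'\,dX^c\Big)+\log\frac{p(X+\theta\phi_k)}{p(X)} .$$

By (14), $|L_k|\le C(1+\|X\|_\infty)$, with $C$ depending on $\theta$. Hence $\|D_k\|_2\le C$, and

$$\nu_k:=E_k\xi_k=\theta+E(D_k\xi_k)\to\theta .$$

For $k\in\mathcal K$ we have $E_kX^c(t)=\nu_k\phi_k(t)$. Apply (12) with $F=\exp(\theta\omega_k^2\xi_k)$ and a smooth $u$ that is compactly supported in $(0,1)$:

$$\theta\omega_k^2\langle u,\phi_k\rangle=-\nu_k\langle u,\phi_k''\rangle+\int u(t)\{E_kV'(X(t))-EV'(X(t))\}\,dt .$$

By (13), (17) and continuity, it follows that for all $t$,

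$$E\{D_kV'(X(t)+\theta\phi_k(t))\}-EV'(X(t))=(\theta-\nu_k)\omega_k^2\,\phi_k(t)+\nu_kr_k(t). \tag{18}$$

Fix $s\in[0,2\pi]$, put $t=t_k=s/\omega_k$, and let $k\to\infty$ in $\mathcal K$. By (10), $\phi_k(t_k)\to\sqrt2\sin s$. Also $X(t_k)\to0$ in every $L^p$. Since $ED_k=1$ and $\|D_k\|_2\le C$, the left side of (18) tends to

$$V'(\theta\sqrt2\sin s)-V'(0).$$

Since $ER_k=0$ and $\|R_k\|_2\le C$, (13) gives $r_k(t_k)\to V''(0)\sqrt2\sin s$. The choice $s=\pi/2$ shows that $(\theta-\nu_k)\omega_k^2$ has a finite limit, which does not depend on $s$. Therefore $V'(y)-V'(0)$ is proportional to $y$ on $|y|\le\theta\sqrt2$. As $\theta$ is arbitrary,

$$V(y)=\kappa_2y^2/2+\kappa_1y+\kappa_0 .$$

*Step 2: $b$ is affine.* Drifts with quadratic $V$ form the class of Beneš (1981), which contains nonlinear members such as $\tanh$. These remain to be excluded.

Let $s_j(t)=\sqrt2\sin(j\pi t)$ and $d_j=\int_0^1ts_j(t)\,dt\ne0$. Write the path as $\zeta t+\sum_j\eta_js_j(t)$, with $\zeta=X(1)$. Under Wiener measure, $\zeta,\eta_1,\eta_2,\ldots$ are independent centered normal variables, and $\mathrm{var}(\eta_j)=(j\pi)^{-2}$. Up to a polynomial in $\zeta$ of degree at most two, $\int V(X)\,dt$ equals

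$$\sum_j\{\kappa_2\eta_j^2/2+(\kappa_2d_j\zeta+\kappa_1\langle1,s_j\rangle)\eta_j\}.$$

Integrability of $p$ forces $j^2\pi^2+\kappa_2>0$. Completing squares yields two facts about the law of $X$. First, $\zeta$ has a density whose logarithm differs from $B$ by a polynomial of degree at most two. Second,

$$X^c=\zeta^c\psi+X^*,\qquad\langle\psi,s_j\rangle=\frac{d_jj^2\pi^2}{j^2\pi^2+\kappa_2}\ne0,$$

where $X^*$ is centered Gaussian and independent of $\zeta$, with eigenfunctions $s_j$ and distinct eigenvalues $(j^2\pi^2+\kappa_2)^{-1}$.

All the numbers $\alpha_l=\langle\psi,\phi_l\rangle$ are nonzero. Otherwise $\phi_l$ would be an eigenfunction of the covariance of $X^*$, hence equal to some $\pm s_j$, and these are not orthogonal to $\psi$.

Take $k\in\mathcal K$ and $l\ne k$. Let $\chi$ be the characteristic function of $\zeta^c$, $v=\mathrm{var}(\zeta)$ and $\xi_l^*=\langle X^*,\phi_l\rangle$. Since the scores are uncorrelated, $\mathrm{cov}(\xi_k^*,\xi_l^*)=-v\alpha_k\alpha_l$. For all real $y$,

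$$0=E\{\xi_l\exp(iy\xi_k)\}=-i\alpha_l\,E\exp(iy\xi_k^*)\,\{\chi'(\alpha_ky)+v\alpha_ky\,\chi(\alpha_ky)\}.$$

Hence $\chi(y)=\exp(-vy^2/2)$, and $\zeta$ is normal. By the first fact, $B$ is a polynomial of degree at most two, so $b$ is affine. □

*Proof of Theorem 3.* Write $g(Z)=E(m|Z)$, and let $h$ be bounded and continuous. By Lemma 3,

$$\|E(m|z_k)-h(z_k)\|_2^2=\|E(m|z_k)\|_2^2-2E\{mh(z_k)\}+Eh^2(z_k)\to\|g(Z)-h(Z)\|_2^2 .$$

By Lemma 3(a), the bounded array $E[\{h(z_k)-\bar h\}\{h(z_l)-\bar h\}]$ tends to zero as $\min(k,l,|k-l|)\to\infty$. Hence $K^{-1}\sum_{k\le K}h(z_k)\to\bar h$ in mean square. Since $\|\bar h-T(m)\|_2\le\|h(Z)-g(Z)\|_2$,

$$\limsup_{K\to\infty}\|K^{-1}S_K(m)-T(m)\|_2\le2\|g(Z)-h(Z)\|_2 .$$

The right side can be made arbitrarily small, which proves (7).

Because $N$ is independent of $W$,

$$E\{mT(m)\}=E\{mg(Z)\}=\|g(Z)\|_2^2 . \tag{19}$$

Thus $T(m)=0$ if and only if $g(Z)=0$. This holds if and only if $E\{m\exp(iyZ)\}=E\{m\exp(-y^2Q/2)\}$ vanishes for all $y$. By uniqueness of Laplace transforms, the last condition is equivalent to $E(m|Q)=0$.

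Inequality (8) follows from (19) and $\|g(Z)\|_2^2\ge\mathrm{cov}(m,Z^2)^2/\mathrm{var}(Z^2)$, since $\mathrm{cov}(m,Z^2)=\mathrm{cov}(m,Q)$ and $\mathrm{var}(Z^2)=2+3\,\mathrm{var}(Q)$.

Next, $Q$ is a continuous function of the path. If it is almost surely constant, it is constant on all paths described in (F3). Compare the constant path with paths that move quickly to a point $y\in I$ and stay there. This gives $\sigma^2(y)=\sigma^2(x_0)$ on $I$. By continuity, $I=\mathbb R$ and $\sigma$ is constant.

For nonconstant $\sigma$, the variable $Q$ is therefore nondegenerate, and Lemma 3(a) gives

$$\mathrm{cov}\{\cos z_l,\exp(-Q/2)\}\to\mathrm{var}\{\exp(-Q/2)\}>0 .$$

Hence $E\{(\cos z_l)^c|Q\}\ne0$ for large $l$. The final assertion follows because $T$ is linear. □

*Proof of Theorem 4.* If $\sigma$ is constant and $b$ is affine, $X$ is Gaussian and its scores are independent. In all other cases exactness fails, by Theorem 2(b) or Theorem 3.

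Let $\sigma=1$ and $x_0=0$. By Lemma 1 and (F5), the Gaussian law with the same mean and covariance as $X$ is equivalent to Wiener measure, and hence to the law of $X$. Let $\rho$ be its density with respect to the law of $X$. Under the weighted law the $\xi_k$ are independent and normal. The ratio $E(\rho m|\xi_k)/E(\rho|\xi_k)$ is the conditional expectation of $m$ under that law, so $\rho$ is a correcting weight.

Conversely, let $\rho$ be a correcting weight. Then $\cos z_k$ and $\cos z_l$ are uncorrelated under the weighted law whenever $k\ne l$. Let first $k\to\infty$ and then $l\to\infty$. By Lemma 3(a), their covariance tends to the weighted variance of $\exp(-Q/2)$. Since $\rho>0$, $Q$ is almost surely constant. As shown in the preceding proof, $\sigma$ is then constant. □

*Proof of Theorem 5.* The upper bound follows from $\|S_K(m)\|_2\le K\|m\|_2$.

Put $n=d+1$, and let $\lambda_k,\phi_k,\omega_k,z_k$ now refer to the predictor $J^dX$. By Lemma 1, its covariance operator is $J^n\Gamma J^{*n}$. Representation (9) holds with $e_k=\omega_kJ^{*n}\phi_k$. These functions are again orthonormal for $\langle\Gamma\cdot,\cdot\rangle$, so $c\le\|e_k\|\le C$ and $e_k\to0$ weakly.

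We first show that $w_K=K^{-1}\sum_{k\le K}e_k^2$ is uniformly bounded. Take $K$ disjointly supported translates in $(0,1)$ of a smooth bump function, rescaled to width $1/K$. Each $e$ in their span satisfies $\|e^{(n)}\|\le CK^n\|e\|$ and $J^{*n}e^{(n)}=(-1)^ne$. The Courant–Fischer principle, applied to the functions $e^{(n)}$, gives $\lambda_K\ge cK^{-2n}$.

Now let $e=\sum_{k\le K}c_ke_k$ with $\sum c_k^2=1$. Then $\|e\|\le C$ and $\|e^{(n)}\|\le\omega_K\le CK^n$. Sobolev's inequality on intervals of length $1/K$ yields

$$e^2(t)\le C(K\|e\|^2+K^{1-2n}\|e^{(n)}\|^2)\le CK .$$

Maximizing over the $c_k$ shows $w_K\le C$. Also, $\int w_K\,dt\ge c$.

Let $M_k(t)=\int_0^te_k\sigma(X)\,dW$. All moments of $\|M_k\|_\infty$ are bounded in $k$, and $\|z_k-M_k(1)\|_4\to0$ by (9) and dominated convergence. By Itô's formula,

$$M_k^2(1)-\int e_k^2\sigma^2(X)\,dt=2\int M_ke_k\sigma(X)\,dW . \tag{20}$$

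These variables are centered and bounded in mean square. For a bounded adapted process $\eta$, their covariance with $\int\eta\,dW$ is $2\langle e_k,\psi_k\rangle$, where $\psi_k(t)=E\{M_k(t)\sigma(X(t))\eta(t)\}$.

The functions $\psi_k$ are uniformly bounded. They tend to zero pointwise, because $M_k(t)$ is the image of $e_k$ under a bounded linear map. Hence $\langle e_k,\psi_k\rangle\to0$. The integrals $\int\eta\,dW$ are dense among centered square integrable functions of $W$, so (20) tends to zero weakly. Therefore

$$\frac1K\sum_{k\le K}E(mz_k^2)=\int_0^1w_K(t)\,\mathrm{cov}\{m,\sigma^2(X(t))\}\,dt+o(1).$$

The integral is bounded away from zero, since $0\le w_K\le C$, $\int w_K\,dt\ge c$, and the covariance is positive almost everywhere. Since $|E(mz_k^2)|\le C\|E(m|z_k)\|_2$, the Cauchy–Schwarz inequality gives $\sum_{k\le K}\|E(m|z_k)\|_2^2\ge cK$ for large $K$. By (3), $\|S_K(m)\|_2\ge cK$ for large $K$, which proves the lower bound. □
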